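# Counting False Deflations in a QR Algorithm for Computing Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singular values of a non-singular triangular matrix of order $n$ can be computed by repeated QR factorisation of the transpose. Before this iteration becomes monotonic, an off-diagonal block may become negligible and then grow back. We determine how often this can happen, without shifts and in exact arithmetic.

The Frobenius norm of the $k\times(n-k)$ off-diagonal block can rise and fall again by a factor exceeding $3k(n-k)+2$ at most $k(n-k)$ times. No gap or genericity assumption is needed, and the bound is attained for every choice of distinct singular values. The same holds for every staircase of entries above the diagonal, with the number of entries in place of $k(n-k)$.

For bi-diagonal matrices the question turns into the planar $k$-set problem. For unreduced matrices with prescribed singular values $\sigma_j$, and all sufficiently large factors, the maximal count is one less than the maximal number of upper $k$-sets of $n$ points with abscissae $\log\sigma_j$. With a very large factor that depends only on $n$, the count is $O(nk^{1/3})$ for all non-singular bi-diagonal matrices.

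## 1 Introduction

We study the departures from monotonic convergence in the iteration
$$R^{(0)}=R,\qquad {R^{(i)}}^T=Q^{(i+1)}R^{(i+1)},$$
where $R$ is a real non-singular upper triangular matrix of order $n$ and each step is a QR factorisation. For $1\le k<n$, partition the iterates with a leading block of order $k$,
$$R^{(i)}=\begin{pmatrix}R_{11}^{(i)}&R_{12}^{(i)}\\&R_{22}^{(i)}\end{pmatrix}.$$

Chandrasekaran and Ipsen [1] divide the iteration into two phases. In the *monotonic phase*, where $\|R_{11}^{-1}\|\,\|R_{22}\|\le1$, the block $R_{12}$ cannot grow; see also [11]. In the preceding *rank-revealing phase* it can, as they illustrate with a matrix of order two. The iterates may therefore appear to have deflated and later become coupled again. How many times can this happen to one matrix?

We say that a non-negative sequence $\beta_i$ has *$m$ rebounds by a factor $K$* if there are steps $t_0<i_1<t_1<\dots<i_m<t_m$ with
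$$\beta_{i_l}>K\max\{\beta_{t_{l-1}},\beta_{t_l}\},\qquad 1\le l\le m .$$
Different rebounds may occur at entirely different magnitudes.

The closest earlier work describes the QR algorithm as a dynamical system, through its connection to the Toda flow [3]. Lagarias [9] identifies quantities that are monotonic from the start, and Pfrang, Deift and Menon [15] study the time of the first deflation for random matrices. For distinct eigenvalues the system is of Morse–Smale type, and its equilibria are connected according to the Bruhat order [2, 16]. Since the longest Bruhat chains of $k$-subsets have length $k(n-k)$, this picture suggests the answer for a fixed simple spectrum in the limit of vanishing tolerance. It does not provide an estimate that is uniform in the matrix. We know of no earlier estimate of that kind, nor of a count for bi-diagonal matrices.

Section 2 expresses the size of the off-diagonal entries through two quadratic forms, one increasing and one decreasing. In Section 3 we deduce that a staircase of $N$ entries has at most $N$ rebounds by a factor $3N+2$, and we bound its total growth. Section 4 shows that these counts are sharp for all distinct singular values, with one matrix serving all staircases at once.

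In Section 5 we turn to bi-diagonal matrices, for which two steps form one unshifted Golub–Kahan iteration. For prescribed singular values and sufficiently large factors, we identify the maximal number of rebounds with an extremal number from plane geometry. For $k=n/2$ its largest value over all singular values is the maximal number of halving lines of $n$ points. We then prove the bound $O(nk^{1/3})$ with a factor that does not depend on the singular values. Section 6 collects the results and the questions left open.

**Notation.** The two-norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $e_j$ is the $j$th unit vector. The singular values of $R$ are $\sigma_1\ge\dots\ge\sigma_n>0$; we put $\Sigma=\operatorname{diag}(\sigma_j)$ and $\ell_j=\log\sigma_j$. Symmetric matrices are compared in the positive semi-definite order. Sign choices in the factorisations do not affect the magnitudes of the entries $r^{(i)}_{pq}$.

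## 2 The Iteration

### 2.1 Relation to Subspace Iteration

Let $R=U\Sigma V^T$, and define orthogonal matrices $W_0=V^T$, $W_1=U^T$ and $W_{i+2}=W_iQ^{(i+1)}$. By induction $R^{(i)}=W_{i+1}^T\Sigma W_i$, that is,
$$\Sigma W_i=W_{i+1}R^{(i)}.\tag{2.1}$$
Conversely, every orthogonal $W_0$ arises in this way: take for $R$ the triangular factor of $\Sigma W_0$.

Let $\mathcal S_i$ be the span of the leading $k$ columns of $W_i$, and let $P_i$ be the orthogonal projector onto it. Then
$$\mathcal S_i=\Sigma^i\mathcal S_0,\qquad \|R_{12}^{(i)}\|_F=\|P_{i+1}\Sigma(I-P_i)\|_F .\tag{2.2}$$
For fixed $\Sigma$, this norm is thus a continuous function of $\mathcal S_i$.

For a set $S$ of $k$ row indices, let $\pi_i(S)$ be the absolute value of the corresponding minor of the leading $k$ columns of $W_i$. Any other basis of $\mathcal S_i$ gives the same minors up to a common factor. By (2.2) and the Cauchy–Binet formula,
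$$\pi_i(S)\propto\pi_0(S)\prod_{j\in S}\sigma_j^{\,i},\qquad \sum_S\pi_i(S)^2=1,\qquad (P_i)_{aa}=\sum_{S\ni a}\pi_i(S)^2 .\tag{2.3}$$

### 2.2 A Variational Formula

A *staircase* is a non-empty set $\mathcal Y$ of positions $(p,q)$, $p<q$, which contains with $(p,q)$ all $(p',q')$ such that $p'\le p$ and $q'\ge q$. Put
$$N=|\mathcal Y|,\qquad \beta_i=\Big(\sum_{(p,q)\in\mathcal Y}\big(r_{pq}^{(i)}\big)^2\Big)^{1/2}.$$
The main examples are the block $R_{12}$, with $N=k(n-k)$, and the whole off-diagonal part, with $N=n(n-1)/2$.

The space $\mathcal M$ of matrices supported on $\mathcal Y$ is preserved by multiplication with upper triangular matrices from either side. Hence, by (2.1), the spaces $\mathcal N_i=W_{i+1}\mathcal M W_i^T$ satisfy
$$\Sigma\,\mathcal N_i\,\Sigma^{-1}=W_{i+2}R^{(i+1)}\mathcal M\,{R^{(i)}}^{-1}W_{i+1}^T=\mathcal N_{i+1}.$$
If $X=W_{i+1}MW_i^T$ then $\operatorname{tr}(\Sigma X)=\operatorname{tr}({R^{(i)}}^TM)$ and $\|X\|_F=\|M\|_F$. So $\beta_i$ is the norm of the functional $X\mapsto\operatorname{tr}(\Sigma X)$ on $\mathcal N_i$. Diagonal similarities do not change this functional, and therefore
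$$\beta_i=\max_{0\ne X\in\mathcal N_0}\frac{|\operatorname{tr}(\Sigma X)|}{\|\Sigma^iX\Sigma^{-i}\|_F}.\tag{2.4}$$

Introduce coordinates $x\in\mathbb R^N$ for $X\in\mathcal N_0$, and define a vector $f$ and symmetric matrices $A_i$, $B_i$ by
$$f^Tx=\operatorname{tr}(\Sigma X),\qquad x^TA_ix=\sum_{a<b}\Big(\frac{\sigma_a}{\sigma_b}\Big)^{2i}X_{ab}^2,\qquad x^TB_ix=\sum_{a\ge b}\Big(\frac{\sigma_a}{\sigma_b}\Big)^{2i}X_{ab}^2 .$$
The squared denominator in (2.4) is $x^T(A_i+B_i)x$, which proves the following.

**Lemma 2.2.1** *The matrices $A_i$ and $B_i$ are positive semi-definite of order $N$, their sum is positive definite, and*
$$A_{i+1}\ge A_i,\qquad B_{i+1}\le B_i,\qquad \beta_i^2=f^T(A_i+B_i)^{-1}f .$$

## 3 Upper Bounds for Triangular Matrices

Although $\beta_i$ is not monotonic, a simple function of it is the difference of two bounded increasing sequences. Both bounds of this section come from that representation.

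### 3.1 Three Monotonic Sequences

For positive semi-definite $A$ and $B$ of order $N$ with definite sum, set
$$\Phi(A,B)=\operatorname{tr}\big((A+B)^{-1}A\big)=N-\operatorname{tr}\big((A+B)^{-1}B\big).$$
Then $0\le\Phi\le N$. Inversion reverses the order of definite matrices, so the first expression shows that $\Phi$ is non-increasing in $B$, and the second that it is non-decreasing in $A$.

Fix a tolerance $\tau>0$, put $F=ff^T/\tau^2$, and define
$$\phi_i^-=\Phi(A_i,B_i+F),\qquad \phi_i=\Phi(A_i,B_i),\qquad \phi_i^+=\Phi(A_i+F,B_i).$$
Replacing first $A_i$ by $A_{i+1}$ and then $B_i$ by $B_{i+1}$ shows that all three sequences are non-decreasing. Moreover,
$$0\le\phi_i^-\le\phi_i\le\phi_i^+\le N .\tag{3.1}$$
The Sherman–Morrison formula and Lemma 2.2.1 give
$$\phi_i^+-\phi_i^-=\operatorname{tr}\big((A_i+B_i+F)^{-1}F\big)=\frac{\beta_i^2}{\beta_i^2+\tau^2}=:z_i .\tag{3.2}$$

The middle sequence depends neither on $\tau$ nor on the coordinates. We may evaluate it in the basis that corresponds to the orthonormal basis $W_{i+1}e_pe_q^TW_i^T$ of $\mathcal N_i$. When $\mathcal Y$ is the block $R_{12}$ the result is
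$$\phi_i=\sum_{a<b}(P_{i+1})_{aa}\big(1-(P_i)_{bb}\big).\tag{3.3}$$
This is a smoothed count of the pairs of singular values that the partition separates in the correct order.

### 3.2 Total Growth

Since $\phi_i^-$ is non-decreasing, (3.2) implies $z_{i+1}-z_i\le\phi_{i+1}^+-\phi_i^+$. The right-hand sides are non-negative, and by (3.1) their sum is at most $N$.

Now let $0<\epsilon<\delta$ and take $\tau^2=\epsilon\delta$. Each passage of $\beta_i$ from a value at most $\epsilon$ to a value at least $\delta$ raises $z_i$ by at least $(\delta-\epsilon)/(\delta+\epsilon)$. We arrive at our first bound.

**Theorem 3.2.1** *For every non-singular upper triangular $R$, every staircase of $N$ entries and every $\tau>0$,*
$$\sum_{i\ge0}\max\Big\{0,\ \frac{\beta_{i+1}^2}{\beta_{i+1}^2+\tau^2}-\frac{\beta_i^2}{\beta_i^2+\tau^2}\Big\}\le N .$$
*In particular, for $0<\epsilon<\delta$ there are at most $N(\delta+\epsilon)/(\delta-\epsilon)$ disjoint passages from $\beta_i\le\epsilon$ to $\beta_i\ge\delta$.*

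### 3.3 The Number of Rebounds

Because $\phi_i$ is independent of $\tau$, we can use a different tolerance for each rebound. Let $t<i<t'$. By (3.1), (3.2) and monotonicity,
$$\phi_{t'}\ge\phi^+_{t'}-z_{t'}\ge\phi_i^+-z_{t'},\qquad \phi_t\le\phi_t^-+z_t\le\phi_i^-+z_t .$$
Subtraction gives $\phi_{t'}-\phi_t\ge z_i-z_t-z_{t'}$.

Suppose $\beta_i>K\max\{\beta_t,\beta_{t'}\}$ and choose $\tau^2=\beta_i^2/K$. Then $z_i=K/(K+1)$, while $z_t$ and $z_{t'}$ are less than $1/(K+1)$. Hence
$$\phi_{t'}-\phi_t>\frac{K-2}{K+1}.\tag{3.4}$$
Adding (3.4) over successive rebounds and using $0\le\phi_i\le N$ yields the count.

**Theorem 3.3.1** *Let $R$ be non-singular and upper triangular, and let $K>2$. The norm $\beta_i$ of a staircase of $N$ entries has fewer than $N(K+1)/(K-2)$ rebounds by a factor $K$. If $K\ge3N+2$ it has at most $N$.*

### 3.4 Consequences

The two-norm and the Frobenius norm of $R_{12}$ differ by a factor of at most $\sqrt{\min\{k,n-k\}}$. So Theorem 3.3.1 holds for $\|R_{12}^{(i)}\|$ if the rebound factor is multiplied by this number.

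The argument of Section 2.2 applies to $W_{i+r}^TDW_i$ for any fixed $r\ge0$ and diagonal $D$. One uses the spaces $W_{i+r}\mathcal MW_i^T$ and the functional $\operatorname{tr}(DX)$.

- With $r=2$ and $D=I$, both theorems hold for the orthogonal factors ${Q^{(i+1)}}^T$.
- With $r=0$ and $D=\Sigma^2$, they hold for ${R^{(i)}}^TR^{(i)}$. Restriction to even $i$ gives them for the unshifted QR algorithm on any symmetric positive definite matrix.

## 4 Matrices That Attain the Bounds

In this section the singular values are fixed and distinct. We use families of matrices whose minors depend exponentially on a large parameter $T$, and follow the largest minor. This device is familiar from the study of solitons [8].

### 4.1 The Effect of One Exchange

Suppose that $\log\pi_0(S)=Th(S)+O(1)$ as $T\to\infty$, up to a term independent of $S$. Put
$$h(S,u)=h(S)+u\sum_{j\in S}\ell_j .$$
By (2.3), the minors at step $i=Tu+O(1)$ obey the same formula with $h(S,u)$ in place of $h(S)$.

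Let $0\le u<u'$. We call $[u,u']$ an *exchange interval* if $h(\cdot,u)$ has a unique maximiser $S$, if $h(\cdot,u')$ has a unique maximiser $S'$ obtained from $S$ by replacing one index $b$ with another index $a$, and if no third set is a maximiser anywhere in the interval. Necessarily $\sigma_a>\sigma_b$.

For $\lfloor Tu\rfloor\le i\le\lfloor Tu'\rfloor$, all minors other than $\pi_i(S)$ and $\pi_i(S')$ tend to zero uniformly. By (2.3), every limit of such spaces $\mathcal S_i$ is spanned by the $e_j$, $j\in S\cap S'$, and a unit vector $xe_a+ye_b$. Here $|x|$ and $|y|$ are the limits of $\pi_i(S')$ and $\pi_i(S)$. At this limit the norm in (2.2) equals
$$\frac{(\sigma_a^2-\sigma_b^2)\,|xy|}{\sqrt{\sigma_a^2x^2+\sigma_b^2y^2}}.\tag{4.1}$$

The ratio $\pi_i(S')/\pi_i(S)$ tends to $0$ at the first of these steps and to $\infty$ at the last, so (4.1) vanishes at both. Each step multiplies the ratio by $\sigma_a/\sigma_b$, so for large $T$ it lies in $[\sigma_b/\sigma_a,1]$ at some intermediate step. In any limit at such steps $y^2\ge1/2$ and $\sigma_b|y|\le\sigma_a|x|$. Then (4.1) is at least $(\sigma_a^2-\sigma_b^2)/(2\sigma_a)$, which exceeds $(\sigma_a-\sigma_b)/2$.

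**Lemma 4.1.1** *Let $[u,u']$ be an exchange interval. As $T\to\infty$, the norm $\|R_{12}^{(i)}\|_F$ tends to zero at the steps $\lfloor Tu\rfloor$ and $\lfloor Tu'\rfloor$, while its maximum over the intermediate steps has lower limit greater than $(\sigma_a-\sigma_b)/2$.*

### 4.2 One Entry at a Time

Put $\omega=\ell_1-\ell_n+1$ and $c_r=\ell_n-(r-1)\omega$, and define a matrix $Z$ of order $n$ by
$$Z_{jr}=\exp\big(-T(\ell_j-c_r)^2/2\big).$$
Consider the minor of the leading $k$ columns with rows $S=\{j_1<\dots<j_k\}$. Both $\ell_{j_r}$ and $c_r$ decrease strictly with $r$. By the rearrangement inequality, the diagonal term of the determinant is exponentially larger than all others.

In particular $Z$ is non-singular for large $T$. Let $W_0$ be its orthogonal QR factor, and let $R$ be the triangular factor of $\Sigma W_0$. Completing the square shows that, up to a term independent of $S$,
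$$h(S,u)=-\frac12\sum_{r=1}^k(\ell_{j_r}-c_r-u)^2 .\tag{4.2}$$

For a position $p<q$ put $j=n+p+1-q$ and
$$I_{pq}=[\ell_j-c_p,\ \ell_{j-1}-c_p].$$
These intervals lie in $[0,\infty)$, have disjoint interiors, and follow each other in the row-wise order of the positions.

Let $u\in I_{pq}$. Then $c_r+u>\ell_1$ for $r<p$, and $c_r+u<\ell_n$ for $r>p$. We minimise each square in (4.2) separately, subject to the necessary condition $r\le j_r\le n-k+r$. The resulting indices increase strictly, so they give the maximisers of (4.2):

- for $k<p$, the set $\{1,\dots,k\}$;
- for $p\le k<q$, the set $\{1,\dots,p-1\}\cup\{n-k+p+1,\dots,n\}$ together with $j$ or $j-1$, where only $j$ occurs at the left end of $I_{pq}$ and only $j-1$ at the right end;
- for $k\ge q$, the set $\{1,\dots,p-1\}\cup\{n-k+p,\dots,n\}$.

Take any limit of the $W_i$ at steps belonging to $I_{pq}$. By this list, its columns $p$ and $q$ lie in the plane of $e_{j-1}$ and $e_j$, and its other columns are signed unit vectors. The limit of $W_i^T\Sigma^2W_i={R^{(i)}}^TR^{(i)}$ is therefore diagonal apart from the positions $(p,q)$ and $(q,p)$. Hence all off-diagonal entries of $R^{(i)}$ except $r_{pq}^{(i)}$ tend to zero. Finally, $I_{pq}$ is an exchange interval for $k=p$, so Lemma 4.1.1 describes the remaining entry.

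**Theorem 4.2.1** *Let $\sigma_1>\dots>\sigma_n>0$ and $\delta=\frac12\min_j(\sigma_{j-1}-\sigma_j)$. For every $\epsilon>0$ there is an upper triangular matrix with these singular values whose entries above the diagonal exceed $\delta$ in magnitude one after another, in row-wise order. Before the first of these events, between any two, and after the last, there is an iterate whose off-diagonal part has Frobenius norm at most $\epsilon$.*

With $\epsilon<\delta/K$, every staircase of $N$ entries has $N$ rebounds by a factor $K$. With $\tau^2=\epsilon\delta$ and $\epsilon\to0$, the sum in Theorem 3.2.1 tends to $N$. So the number $N$ is best possible in both theorems of Section 3.

For small $\epsilon$, the leading block of this matrix settles near $k(n-k)$ wrong sets of singular values before it reaches the $k$ largest. A test based on $\|R_{12}\|$ alone accepts each of these partitions. The separation hypothesis in the deflation criterion of [1] rejects them.

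## 5 Bi-Diagonal Matrices

If $R$ is bi-diagonal then so are all iterates, and the norm of the off-diagonal block is $\beta_i=|r_{k,k+1}^{(i)}|$.

### 5.1 The Minors

Assume that $R$ is *unreduced*, that is, no entry on its superdiagonal vanishes. Then $W_0^T\Sigma^2W_0=R^TR$ is an unreduced tridiagonal matrix. We use the following standard facts [12, 14]. The singular values are distinct, the first column $w$ of $W_0$ has no zero entry, and
$$\mathcal S_i=\operatorname{span}\{\Sigma^iw,\Sigma^{i+2}w,\dots,\Sigma^{i+2k-2}w\}.\tag{5.1}$$
Conversely, for distinct singular values every $w$ without zero entries arises, after normalisation, from an unreduced bi-diagonal matrix.

The minors of the basis (5.1) are Vandermonde determinants. Up to a term independent of $S$,
$$\log\pi_i(S)=\sum_{j\in S}(\log|w_j|+i\ell_j)+\sum_{a,b\in S,\ a<b}\log(\sigma_a^2-\sigma_b^2).\tag{5.2}$$

For $\mu>0$, call $S$ *$\mu$-dominant* at step $i$ if $\pi_i(S)\ge e^\mu\pi_i(S')$ for all $S'\ne S$. Since the right-hand side of (5.2) is affine in $i$, the steps at which a given set is $\mu$-dominant form an interval.

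### 5.2 From Rebounds to Dominant Sets

The low points between rebounds need not have dominant sets, because a cluster of singular values may straddle the partition. We create such sets by a random perturbation, using the isolation argument of Mulmuley, Vazirani and Vazirani [13].

Let $\mu\ge2n$ and $\Gamma=4\mu n^3$. Suppose that $\beta_i$ has $m$ rebounds by a factor $8e^{2\Gamma}$, with low points $t_0<\dots<t_m$. Theorem 3.3.1 gives $m\le n^2/4$, so the steps $t_l$ and $t_l+1$ number at most $n^2$.

Replace $w$ by $Ew$, where $E=\operatorname{diag}(e^{\xi_j})$ and the $\xi_j$ are independent and uniform in $[0,\Gamma]$. This replaces $\mathcal S_i$ by $E\mathcal S_i$. The space $\mathcal N_0$ consists of the matrices that map into $\mathcal S_1$ and annihilate $\mathcal S_0$, so it is replaced by $E\mathcal N_0E^{-1}$. By (2.4), each $\beta_i$ changes by a factor between $e^{-\Gamma}$ and $e^{\Gamma}$. The new matrix thus has $m$ rebounds by a factor $8$ at the same steps, and (3.4) gives
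$$\phi_{t_l}-\phi_{t_{l-1}}>2/3 .\tag{5.3}$$

Fix a step $i$ and an index $j$, and consider
$$\max_{S\ni j}\log\pi_i(S)-\max_{S\not\ni j}\log\pi_i(S).$$
When the other random variables are fixed, this equals $\xi_j$ plus a constant. It lies in $(-\mu,\mu)$ with probability at most $2\mu/\Gamma$. If this happens for no $j$, then the set with the largest minor is $\mu$-dominant, since any other set differs from it in some index. The total probability of failure at our steps is at most $n^3\cdot2\mu/\Gamma=1/2$, so we can fix an $E$ for which all of them have $\mu$-dominant sets.

Suppose one set $S$ were $\mu$-dominant at all four steps $t_{l-1}$, $t_{l-1}+1$, $t_l$, $t_l+1$. By (2.3), the diagonal entries of the four projectors would be within $2^ne^{-2\mu}$ of the indicator of $S$. By (3.3), both $\phi_{t_{l-1}}$ and $\phi_{t_l}$ would be within $n^22^ne^{-4n}<1/3$ of the same integer. This contradicts (5.3).

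**Lemma 5.2.1** *Let $\mu\ge2n$, and let an unreduced bi-diagonal matrix have $m$ rebounds of $\beta_i$ by a factor $8\exp(8\mu n^3)$. Then there are an unreduced bi-diagonal matrix with the same singular values and steps $t_0<\dots<t_m$ such that each step $t_l$ and $t_l+1$ has a $\mu$-dominant set. For $1\le l\le m$, the sets at $t_{l-1}$, $t_{l-1}+1$, $t_l$, $t_l+1$ are not all equal.*

### 5.3 Prescribed Singular Values

Consider the $n$ points $(\ell_j,h_j)$ in the plane. A set $S$ of $k$ indices is an *upper $k$-set* if some non-vertical line has the points of $S$ strictly above it and the others strictly below. Equivalently, $S$ is the unique maximiser of $\sum_{j\in S}(h_j+u\ell_j)$ for some real $u$. Let $\kappa_k(\Sigma)$ be the largest number of upper $k$-sets over all choices of the heights $h_j$.

Choose heights that attain $\kappa_k(\Sigma)$. Upper $k$-sets survive small perturbations, so we may assume that no three of the lines $u\mapsto h_j+u\ell_j$ meet in a point. Each upper $k$-set is the unique maximiser on an open interval of $u$. Adjacent intervals meet where two lines cross, and exactly two sets tie there.

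Pick one parameter in each interval, and add a multiple of $\ell_j$ to $h_j$ to make all these parameters non-negative. Consecutive parameters then bound exchange intervals. By (5.2), the family $w_j=e^{Th_j}$ has the form required in Section 4.1. For large $T$, Lemma 4.1.1 gives $\kappa_k(\Sigma)-1$ rebounds by any prescribed factor.

For the converse, choose $\mu\ge2n$ larger than $k(\ell_1-\ell_n)$ and larger than any difference between two values of the second sum in (5.2). A $\mu$-dominant set at step $i$ is then the unique maximiser of the first sum, so it is an upper $k$-set for the heights $\log|w_j|$. It also has the largest minor at step $i+1$.

In Lemma 5.2.1 the sets at $t_l$ and $t_l+1$ therefore agree, and those at $t_{l-1}$ and $t_l$ differ. Since each set is dominant on an interval of steps, we obtain $m+1$ distinct upper $k$-sets. The two bounds match.

**Theorem 5.3.1** *Let $\sigma_1>\dots>\sigma_n>0$ and $1\le k<n$. There is a number $K(\Sigma)$ with the following property. For every $K\ge K(\Sigma)$, the largest number of rebounds of $|r^{(i)}_{k,k+1}|$ by a factor $K$, over all unreduced bi-diagonal matrices with these singular values, equals $\kappa_k(\Sigma)-1$.*

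### 5.4 Separation of Dominant Sets

When the singular values are clustered or strongly graded, the second sum in (5.2) cannot be neglected. We show that one property of upper $k$-sets nevertheless survives, with a margin that depends only on $n$.

Let $\mu=2n$. Let $S$ be $\mu$-dominant at step $i$, and let $S'\ne S$ be $\mu$-dominant at step $i+2s$, where $s\ge1$. Write $L=S\setminus S'$ for the lost indices and $G=S'\setminus S$ for the gained ones. Their common cardinality $d$ is at most $n/2$, so $\mu\ge4d$.

We first show that $s\ge d$. By (5.1), $\mathcal S_i\cap\mathcal S_{i+2s}$ has dimension at least $k-s$. If $s<d$, it contains a vector $x\ne0$ that vanishes on $S\cap S'$. By Cramer's rule, $|x_j|\le ke^{-\mu}\max_a|x_a|$ for $j\notin S$, and likewise for $j\notin S'$. As $ke^{-\mu}<1$, the largest entry of $x$ has its index in $S\cap S'$, which is impossible.

Now take $a\in L$ and $b\in G$. Dominance gives
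$$\rho=\frac{\pi_i(S\setminus\{a\}\cup\{b\})}{\pi_i(S)}\cdot\frac{\pi_{i+2s}(S'\setminus\{b\}\cup\{a\})}{\pi_{i+2s}(S')}\le e^{-2\mu}.$$
Insert (5.2). The entries of $w$ and the factors belonging to $S\cap S'$ cancel. With $|\sigma_a^2-\sigma_j^2|=2\sigma_a\sigma_j\sinh|\ell_a-\ell_j|$, what remains is
$$\rho=e^{2s(\ell_a-\ell_b)}\prod_{j\in L\setminus\{a\}}\frac{\sinh|\ell_b-\ell_j|}{\sinh|\ell_a-\ell_j|}\ \prod_{j\in G\setminus\{b\}}\frac{\sinh|\ell_a-\ell_j|}{\sinh|\ell_b-\ell_j|}.$$

Put $g=|\ell_a-\ell_b|$, and let $g_0$ be the minimum of $g$ over $L\times G$. In each of the $2(d-1)$ fractions, the argument of the numerator is some $y\ge g_0$, and that of the denominator is at most $y+g$. Each fraction is therefore at least
$$\frac{\sinh y}{\sinh(y+g)}=e^{-g}\,\frac{1-e^{-2y}}{1-e^{-2y-2g}}\ge e^{-g}\theta,\qquad \theta=\max\Big\{\frac{g_0}{g_0+g},\ 1-e^{-2g_0}\Big\}.$$
The first term in the maximum comes from the concavity of $1-e^{-2y}$. Taking logarithms,
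$$s(\ell_a-\ell_b)-(d-1)\big(g+\log(1/\theta)\big)\le-\mu .\tag{5.4}$$

For a pair with $g=g_0$ we have $\theta\ge1/2$. Since $s\ge d$, the left side of (5.4) is then at least $-2sg_0-d$. Hence
$$sg_0\ge(\mu-d)/2\ge3d/2 .$$

Finally, suppose that some pair has $\ell_a>\ell_b$. The left side of (5.4) equals $(s-d+1)g-(d-1)\log(1/\theta)$.

- If $g_0\ge1/2$, then $\theta>1/e$, and this expression exceeds $-d$.
- If $g_0<1/2$, then $\log(1/\theta)\le g/g_0$, and the expression is at least $(g/g_0)(sg_0-dg_0-d)\ge0$.

Both cases contradict (5.4), so no such pair exists.

**Lemma 5.4.1** *For an unreduced bi-diagonal matrix, let $S$ and $S'$ be $2n$-dominant at steps $i<i'$ of equal parity. Then $\sigma_a<\sigma_b$ for all $a\in S\setminus S'$ and $b\in S'\setminus S$.*

### 5.5 Arbitrary Singular Values

Two sets of integers are *strongly separated* if all elements of one set difference precede all elements of the other. We need two published results.

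1. A family of pairwise strongly separated $k$-subsets of $\{1,\dots,n\}$ has at most $1+\lambda$ members, where $\lambda$ is the maximal number of crossings between levels $k$ and $k+1$ in a simple arrangement of $n$ pseudolines [10]; see also [5].
2. This number satisfies $\lambda=O(nk^{1/3})$. The bound is due to Dey [4] for lines and to Tamaki and Tokuyama [17] for pseudolines.

Apply Lemma 5.2.1 with $\mu=2n$. Each pair $\{t_l,t_l+1\}$ consists of an even and an odd step, which gives an even and an odd sequence of $m+1$ dominant sets.

Between $l-1$ and $l$ at least one of the two sequences changes. Otherwise, by the interval property, both of their sets would be dominant at step $t_{l-1}+1$, and all four sets would be equal. The interval property also prevents a sequence from returning to a set it has left. By Lemma 5.4.1 the sets in each sequence are pairwise strongly separated. So each sequence changes at most $\lambda$ times, and $m\le2\lambda$.

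A reduced matrix becomes unreduced under an arbitrarily small perturbation of its superdiagonal. Rebounds are defined by finitely many strict inequalities between continuous functions of $R$, so they persist. The bound therefore covers reduced matrices too.

**Theorem 5.5.1** *There is an absolute constant $C$ such that, for every non-singular upper bi-diagonal matrix of order $n$ and every $1\le k<n$, the sequence $|r^{(i)}_{k,k+1}|$ has at most $Cnk^{1/3}$ rebounds by a factor $8\exp(16n^4)$.*

### 5.6 Consequences

Any $n$ distinct abscissae are the logarithms of some singular values. Maximising $\kappa_k(\Sigma)$ over $\Sigma$ is therefore the planar $k$-set problem.

For $n=2k$ points in general position, with distinct abscissae, the changes of the upper $k$-set correspond one-to-one to the *halving lines*. These are the lines through two of the points that have $k-1$ points on each side. Hence the largest count in Theorem 5.3.1, over all singular values, is exactly the maximal number $H(n)$ of halving lines.

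Tóth's construction [18] gives $H(n)\ge n\,e^{\Omega(\sqrt{\log n})}$. So the middle entry of a bi-diagonal matrix can rebound a superlinear number of times, by any prescribed factor. In the other direction, Gu has announced $H(n)\le n^{1+o(1)}$ [6], as reported in [7]; none of our proofs uses this. For a triangular matrix the corresponding count is $n^2/4$.

## 6 Summary

We have counted the false deflations that the rank-revealing phase can produce. For non-singular triangular matrices, a staircase of $N$ entries has at most $N$ rebounds by a factor $3N+2$, and this count is attained for all distinct singular values. For unreduced bi-diagonal matrices with given singular values and sufficiently large factors, the maximal count is $\kappa_k(\Sigma)-1$.

Two questions about bi-diagonal matrices remain open. The factors in Section 5 are far too large to have numerical meaning, and for moderate factors we have only the bounds of Section 3. Also, when the factor may depend only on $n$, we have not shown that the $k$-set number is still the right count. Holmsen and Lee [7] construct strongly separated families with $\Omega(n^{1.27})$ members for $k=n/2$, so a nearly linear version of Theorem 5.5.1 would require more than Lemma 5.4.1.

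## References

[1] S. Chandrasekaran and I. Ipsen, *Analysis of a QR algorithm for computing singular values*, Research Report YALEU/DCS/RR-917, Yale University, 1992.

[2] Yu. Chernyakov, G. Sharygin, and A. Sorin, *Bruhat order in full symmetric Toda system*, arXiv:1212.4803, 2012.

[3] P. Deift, T. Nanda, and C. Tomei, *Ordinary differential equations and the symmetric eigenvalue problem*, SIAM J. Numer. Anal., 20 (1983), pp. 1–22.

[4] T. Dey, *Improved bounds for planar k-sets and related problems*, Discrete Comput. Geom., 19 (1998), pp. 373–82.

[5] C. Gaetz, Y. Gao, P. Jiradilok, G. Nenashev, and A. Postnikov, *Repeatable patterns and the maximum multiplicity of a generator in a reduced word*, Combinatorial Theory, 4(2) (2024).

[6] Q. Gu, *Planar k-sets and halving lines: the exponent is one*, preprint, 2026.

[7] A. Holmsen and D. Lee, *A polynomial lower bound for halving pseudolines*, arXiv:2612.34200, 2026.

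[8] Y. Kodama and L. Williams, *KP solitons and total positivity for the Grassmannian*, Invent. Math., 198 (2014), pp. 637–99.

[9] J. Lagarias, *Monotonicity properties of the Toda flow, the QR flow, and subspace iteration*, SIAM J. Matrix Anal. Appl., 12 (1991), pp. 449–62.

[10] B. Leclerc and A. Zelevinsky, *Quasicommuting families of quantum Plücker coordinates*, Amer. Math. Soc. Transl. Ser. 2, 181 (1998), pp. 85–108.

[11] R. Mathias and G. Stewart, *A block QR algorithm and the singular value decomposition*, Linear Algebra Appl., 182 (1993), pp. 91–100.

[12] J. Moser, *Finitely many mass points on the line under the influence of an exponential potential – an integrable system*, Lecture Notes in Physics, 38 (1975), pp. 467–97.

[13] K. Mulmuley, U. Vazirani, and V. Vazirani, *Matching is as easy as matrix inversion*, Combinatorica, 7 (1987), pp. 105–13.

[14] B. Parlett, *The Symmetric Eigenvalue Problem*, Prentice Hall, 1980.

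[15] C. Pfrang, P. Deift, and G. Menon, *How long does it take to compute the eigenvalues of a random symmetric matrix?*, arXiv:1203.4635, 2012.

[16] M. Shub and A. Vasquez, *Some linearly induced Morse–Smale systems, the QR algorithm and the Toda lattice*, Contemp. Math., 64 (1987), pp. 181–94.

[17] H. Tamaki and T. Tokuyama, *A characterization of planar graphs by pseudo-line arrangements*, Algorithmica, 35 (2003), pp. 269–85.

[18] G. Tóth, *Point sets with many k-sets*, Discrete Comput. Geom., 26 (2001), pp. 187–94.
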